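# Limits of the Interpolated Iteration for $L_2$ Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes, Mohri and Rostamizadeh learn an $L_2$-regularized combination of kernels by a fixed-point iteration with an interpolation parameter $\eta$. They observe convergence in 10 to 15 steps with $\eta=1/2$ and suggest that their stability analysis also bounds the number of steps. We show that no such bound holds in general. For every $\eta\in[0,1)$ there is an open set of instances on which the iteration, from its prescribed starting point, is attracted to a cycle. We then determine when convergence can be guaranteed: the largest safe radius $\Lambda$ of the $L_2$ constraint is $\Theta(1/(1-\eta))$. For $\eta$ near one, a single data set with six points and 36 rank-one kernels attains this order, although its solution is locally attracting. Consequently, the best fixed $\eta$ that is safe on all instances needs $\Theta(\Lambda\log(1/\epsilon))$ iterations in the worst case.

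## 1 Introduction

A common way to choose a kernel from data is to optimize over non-negative combinations of $p$ base kernels (Lanckriet et al., 2004). Cortes et al. (2009) constrain the combination weights to an $L_2$ ball of radius $\Lambda$ and study the resulting ridge regression problem. They give a learning bound and an algorithm. Each step of the algorithm computes weights from the current dual vector, solves a ridge regression with those weights, and interpolates between the old and new dual vectors with a parameter $\eta$.

The statistical side of that work has since been sharpened (Cortes et al., 2010; Kloft & Blanchard, 2011), and other solvers have been proposed (Kloft et al., 2011). To our knowledge, the convergence of the original algorithm has not been settled. Its authors state no theorem about it, but indicate that a Lipschitz estimate would bound the number of iterations.

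The algorithm is a damped form of iteratively reweighted least squares for a block $\ell_4$ norm. For $\ell_q$ regression, the undamped method converges locally when $q<3$ (Osborne, 1985), and suitable damping turns it into Newton's method (Kahng, 1972). Guarantees for larger $q$ use a line search, modified weights, or the dual problem (Karlovitz, 1970; Adil et al., 2019; Storn, 2026). The closest result for a fixed step is that of Heid and Wihler (2022, Corollary 2.7) on damped Kačanov iterations. It gives convergence when the step is small enough to force descent, which here means $1-\eta=O(1/\Lambda)$. The examples of non-convergence due to Straszak and Vishnoi (2016) and Aravkin et al. (2019) concern undamped methods for $\ell_1$ minimization.

These results leave a wide gap. Local convergence needs only $\eta\ge1/3$, whatever the value of $\Lambda$, while the descent argument needs $\eta$ to approach one as $\Lambda$ grows. Experiments agree with the local analysis. This paper shows that, in the worst case, the descent condition is necessary up to a constant factor. In particular, no value of $\eta$ works for all $\Lambda$.

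Section 2 defines the iteration and Section 3 records the sufficient conditions. Section 4 constructs attracting cycles for every $\eta$, and Section 5 proves the tight bound. Two technical proofs are deferred to the appendix.

## 2 Optimization Problem and Algorithm

An instance consists of positive semidefinite $m\times m$ matrices $K_1,\dots,K_p$, labels $y\in\mathbb R^m$, a ridge parameter $\lambda>0$, a center $\mu_0$ with smallest component one, and a radius $\Lambda>0$. The weights range over $\mathcal M=\{\mu\ge0:\|\mu-\mu_0\|\le\Lambda\}$. Define

$$A=\lambda I+\sum_k\mu_{0k}K_k,\quad v_k(\alpha)=\alpha^\top K_k\alpha,\quad N(\alpha)=\|v(\alpha)\|,\quad H(\alpha)=\sum_kv_k(\alpha)K_k .$$

Let $M(\alpha)=A+\Lambda H(\alpha)/N(\alpha)$, with $M(\alpha)=A$ if $N(\alpha)=0$. Up to a factor $-2$, the objective of Cortes et al. (2009, Equation 5) is

$$F(\alpha)=\max_{\mu\in\mathcal M}\Big[\tfrac12\alpha^\top\Big(\lambda I+\sum_k\mu_kK_k\Big)\alpha-y^\top\alpha\Big]=\tfrac12\alpha^\top A\alpha+\tfrac\Lambda2N(\alpha)-y^\top\alpha .\tag{1}$$

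It has a unique minimizer $\alpha^*$, and $\nabla F(\alpha)=M(\alpha)\alpha-y$. Throughout, we write $h=1-\eta$. Their algorithm is

$$\alpha_0=A^{-1}y,\qquad \alpha_{t+1}=\eta\,\alpha_t+h\,M(\alpha_t)^{-1}y,\tag{2}$$

and it stops when $\|\alpha_{t+1}-\alpha_t\|$ falls below a tolerance.

We say that the algorithm *fails* if $\inf_t\|\nabla F(\alpha_t)\|>0$. We have $\alpha_{t+1}-\alpha_t=-hM(\alpha_t)^{-1}\nabla F(\alpha_t)$ and $M$ is bounded, so a failing run never stops if the tolerance is small enough. The *critical radius* is

$$\Lambda^*(\eta)=\inf\{\Lambda:\text{the algorithm fails on some instance of radius }\Lambda\}.$$

The next lemma lets us choose $A$ freely.

**Lemma 1.** *For any $A\succ\sum_kK_k$, the sequence (2) is, after an invertible linear change of variables, the run of the algorithm on an instance with $\lambda=1$, $\mu_0=\mathbf 1$, and the same $m$, $p$, $\Lambda$ and kernel ranks. Moreover, there is a failing instance of every radius $\Lambda>\Lambda^*(\eta)$.*

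*Proof.* Let $W=(A-\sum_kK_k)^{-1/2}$. The instance with kernel matrices $WK_kW$ and labels $Wy$ satisfies $I+\sum_kWK_kW=WAW$, so its iterates are $W^{-1}\alpha_t$. For the second claim, keep $A$ and replace $(K_k,\Lambda)$ by $(K_k/s,s\Lambda)$ with $s>1$. This leaves $M$ unchanged and preserves $A\succ\sum_kK_k$. □

All our examples can be realized by kernels that are orthogonal in the sense of Cortes et al. (2009), by placing their features in orthogonal subspaces. A rotation and a rescaling of $y$ make the labels $\pm1$.

## 3 Sufficient Conditions for Convergence

The arguments of this section are standard. We include them to fix the constants against which the examples are measured. The first claim below is the descent argument of Heid and Wihler (2022), and the second is the usual local analysis of reweighted least squares.

**Theorem 1.** *If $h(1+3\Lambda)<2$, then $\eta^2+3\Lambda h^2<1$ and*

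$$F(\alpha_{t+1})-F(\alpha^*)\le(\eta^2+3\Lambda h^2)\big(F(\alpha_t)-F(\alpha^*)\big).$$

*For any $\Lambda$, if $N(\alpha^*)>0$, the Jacobian of the iteration at $\alpha^*$ has its eigenvalues in $(3\eta-2,\eta]$.*

*Proof.* Suppose $N(\alpha)>0$, fix a direction $z$, and put $c_k=z^\top K_k\alpha$. Then

$$z^\top\nabla^2F\,z=z^\top Mz+\frac{2\Lambda}N\Big(\|c\|^2-\frac{(v^\top c)^2}{N^2}\Big).$$

Since $c_k^2\le v_k\,z^\top K_kz$ and $H/N\preceq\sum_kK_k\preceq A$, we obtain

$$M\preceq\nabla^2F\preceq3M-2A\preceq(1+3\Lambda)A.\tag{3}$$

The Jacobian at $\alpha^*$ is $I-hM^{-1}\nabla^2F$, which gives the second claim.

The function $F$ is $C^1$, and on any line $N$ vanishes either identically or at most once. We can therefore integrate (3) along a step. Let $D=\nabla F(\alpha_t)^\top M(\alpha_t)^{-1}\nabla F(\alpha_t)$. Using $A\preceq M(\alpha_t)$,

$$F(\alpha_{t+1})\le F(\alpha_t)-h\big(1-\tfrac h2(1+3\Lambda)\big)D .$$

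Freezing $\mu$ in (1) at its maximizer for $\alpha_t$ gives a quadratic lower bound on $F$ whose minimum is $F(\alpha_t)-D/2$. Thus $D\ge2(F(\alpha_t)-F(\alpha^*))$, and the first claim follows. □

For $\eta=1/2$ the local rate is at most $1/2$, regardless of $m$, $p$, $\lambda$ and $\Lambda$. This is consistent with the reported 10 to 15 iterations. The global guarantee, however, covers only $\Lambda<1$.

## 4 Attracting Cycles

We first work without the normalization by $N$. For $B\succ0$ and a vector $r$, let

$$\Psi(\xi)=\eta\,\xi+h\,(B+H(\xi))^{-1}r.\tag{4}$$

We say that $\xi_0$ lies on an *attracting cycle* if $\Psi(\xi_0)\ne\xi_0$ and, for some $n$, $\Psi^n(\xi_0)=\xi_0$ and $D\Psi^n(\xi_0)$ has spectral radius less than one.

**Proposition 1.** *For every $\eta\in[0,1)$, some map of the form (4), with kernels of rank at most two, has an attracting cycle.*

The proof is in Appendix A. The kernels are arranged on a ring. When the weight of one kernel nearly vanishes, the next ridge solution overshoots in a coordinate that only this kernel controls, and its weight becomes very large. That moves the iterate to a point where the weight of a neighboring kernel nearly vanishes. A pulse thus travels around the ring forever, much as in an excitable medium (Wiener & Rosenblueth, 1946).

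One more point and one more kernel restore both the normalization and the prescribed starting point.

**Theorem 2.** *For every $\eta\in[0,1)$, there is an instance with $\mu_0=\mathbf 1$ and kernels of rank at most two on which the iterates (2) converge to a periodic orbit of period greater than one. The same holds for all sufficiently close values of $(K_1,\dots,K_p,y,\lambda,\Lambda,\eta)$. The algorithm fails in all these cases.*

*Proof.* Take $B,r,K_k,\xi_0$ from Proposition 1 and put $c=B\xi_0-r$. Write $\alpha=(\xi,z)$ with $z\in\mathbb R$. For small $\nu>0$, use the kernel matrices $\nu K_k\oplus0$ and $aa^\top$, where $a=(\nu^2c,1)$, and set

$$A=B\oplus\nu^{-4},\qquad y=(r+c,\ \nu^{-4}),\qquad\Lambda=\nu^{-2}.$$

Lemma 1 applies for small $\nu$, and $\alpha_0=(\xi_0,1)$.

Let $H$ and $N$ refer to the kernels of Proposition 1. Put $v_0=(z+\nu^2c^\top\xi)^2$, $\tilde N=(v_0^2+\nu^2N(\xi)^2)^{1/2}$ and $\omega=v_0/\tilde N$. The vector $(f_\xi,f_z)=M(\alpha)^{-1}y$ solves

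$$\big(B+H(\xi)/\tilde N+\nu^2\omega cc^\top\big)f_\xi+\omega cf_z=r+c,\qquad\nu^4\omega c^\top f_\xi+(1+\nu^2\omega)f_z=1.$$

This system is smooth in $(\xi,z,\nu)$ near $z=1$, $\nu=0$. At $\nu=0$ it is invertible, with $f_z=1$ and $f_\xi=(B+H(\xi)/z^2)^{-1}r$. The limiting iteration therefore sends $z$ to $\eta z+h$ and equals $\Psi$ on $\{z=1\}$. Its Jacobian is block triangular, so $\alpha_0$ lies on an attracting cycle.

In a suitable norm, the return map has derivative of norm less than one on a small closed ball around $\alpha_0$, and sends that ball into its interior. A single step moves the ball off itself. These properties persist under $C^1$-small perturbations. They hold for a small fixed $\nu>0$, and then for all nearby data, whose starting points also lie in the ball. The contraction principle gives convergence to a periodic orbit. No iterate and no point of that orbit is a fixed point, so $\inf_t\|\nabla F(\alpha_t)\|>0$. □

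## 5 A Tight Bound on the Critical Radius

Theorem 2 shows that $\Lambda^*(\eta)$ is finite. We now show that it is $O(1/h)$.

Let $g(\alpha)=H(\alpha)\alpha$. For rank-one kernels $K_k=a_ka_k^\top$, we have $g(\alpha)=\sum_k(a_k^\top\alpha)^3a_k$ and $Dg=3H$. When $h$ and $1/\Lambda$ are small, the rescaled iterates follow a curve along which $g$ moves in a straight line with direction $y$. This is the familiar property of the continuous Newton method (Smale, 1976).

We will aim this curve at a point where $H$ is singular. There, one step has relative length of order $h\Lambda$. We arrange for that step to land at the start of a rotated copy of the same curve.

### 5.1 The data set

Let $e_0,e_1,e_2,d_0,d_1,d_2$ be the standard basis of $\mathbb R^6$, and call $e_i$ and $d_i$ *partners*. Let $R$ be the permutation $Re_i=e_{i+1}$, $Rd_i=d_{i+1}$, with indices modulo 3. Let $\pi$ be the orthogonal projection onto the four-dimensional complement of the vectors fixed by $R$. For $\rho\ge0$, put $b=d_2+\rho e_2$.

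When the $a_k$ span $\mathbb R^6$, the map $g$ is the gradient of a strictly convex superlinear function, and hence a homeomorphism. We then let $\Gamma$ be the preimage under $g$ of the segment $[g(b),g(e_0)]$.

**Proposition 2.** *For all small $\rho\ge0$ there are 36 vectors $a_k$ spanning $\mathbb R^6$, continuous in $\rho$, such that:*

*(a) The family $\{K_k\}$ is invariant under conjugation by $R$, and $(a_k^\top e_i)(a_k^\top d_i)=0$ for all $k,i$.*

*(b) For nonzero $\alpha$ and $z$, $H(\alpha)z=0$ if and only if $\alpha$ and $z$ are multiples of partners.*

*(c) The vector $y=g(e_0)-g(b)$ has positive coordinates and satisfies $Ry=y$.*

*(d) On $\Gamma$, $\pi g$ equals a constant $G\neq0$. If $\rho>0$, then $H$ is invertible on $\Gamma\setminus\{e_0\}$.*

*Proof.* A vector $a$ with weight $\omega>0$ will stand for $a_k=\omega^{1/4}a$. Group 0 consists of the sum and the difference of each of the 12 pairs of basis vectors that are not partners. Each of groups 1 to 4 is an orbit $\{a,Ra,R^2a\}$.

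| Group | $a$ | Weight | Contribution to $g(e_0)-g(d_2)$ |
|---|---|---|---|
| 0 | 24 vectors | $2$ | $(16,0,0;\ 0,0,-16)$ |
| 1 | $(0,-7,3;\ -8,0,0)$ | $1$ | $(-1102,507,-189;\ 0,-216,-1352)$ |
| 2 | $(0,0,8;\ -3,7,0)$ | $1$ | $(1352,216,0;\ 189,-507,1102)$ |
| 3 | $(0,912,1;\ 912,0,0)$ | $1$ | $(1,0,912;\ 0,912,0)$ |
| 4 | $(456,0,0;\ 0,0,455)$ | $(456^3-455^3)^{-1}$ | $(456,0,0;\ 0,0,455)$ |

The contribution is $27Ra+169R^2a$ for group 1, $169Ra+27R^2a$ for group 2, $Ra$ for group 3, and $a$ for group 4. Property (a) holds by inspection.

The last column sums to $(723,723,723;\,189,189,189)$, which proves (c) for $\rho=0$. The contributions of groups 0 and 4 span the same plane as $e_0$ and $d_2$. The linear forms $(e_2-e_1)^\top$ and $(d_1-d_0)^\top$ vanish on that plane and on $\ker\pi$. They take the values $(-696,-216)$ on the contribution of group 1, and $(912,912)$ on that of group 3. Hence the contributions of groups 0, 1, 3, 4 have linearly independent images under $\pi$.

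The equation $\pi(g(e_0)-g(b))=0$ is linear in the weights. Keeping the weight of group 2 fixed, we can thus solve it for the other four, continuously in $\rho$ near zero. The weights and the coordinates of $y$ stay positive. This proves (c).

The "if" part of (b) follows from (a). Conversely, $H(\alpha)z=0$ forces $(a_k^\top\alpha)(a_k^\top z)=0$ for all $k$. For distinct coordinates $r,s$ that are not partners, group 0 gives

$$\alpha_rz_r+\alpha_sz_s=0,\qquad\alpha_rz_s+\alpha_sz_r=0.$$

Every coordinate belongs to a triple containing no two partners, so the first equations give $\alpha_rz_r=0$ for all $r$. If $\alpha_r\ne0$, then $z_r=0$, and the second equations show that $z$ is supported on the partner of $r$. Exchanging $\alpha$ and $z$ completes the proof of (b).

By (c), $\pi g=G:=\pi g(e_0)$ on $\Gamma$. If $G$ were zero, we would have $g(e_0)=Rg(e_0)=g(e_1)$, contradicting injectivity. Regard the range of $\pi$ as a complex vector space on which $R$ acts as $\zeta=-\frac12+\frac{\sqrt{-3}}2$. By (a), $g(b)=g(d_2)+\rho^3g(e_2)$, and therefore

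$$\pi g(e_i)=\zeta^iG,\qquad\pi g(d_{2+i})=\zeta^i(1-\rho^3\zeta^2)G.$$

For small $\rho>0$, only the multiplier belonging to $e_0$ is real. Thus $e_0$ is the only multiple of a basis vector on $\Gamma$, and (d) follows from (b). □

Since $y^\top b>0$, the matrix

$$A=\kappa\Big(\frac{yy^\top}{y^\top b}+I-\frac{bb^\top}{\|b\|^2}\Big)$$

is positive definite and satisfies $A^{-1}y=b/\kappa$. We fix $\kappa$ large enough that $A\succ\sum_kK_k$. This data set depends only on $\rho$.

### 5.2 One passage along the curve

Put $\delta=1/\Lambda$ and multiply all iterates by $\Lambda$. Then (2) becomes

$$\alpha_0=(\Lambda/\kappa)\,b,\qquad\alpha_{t+1}=\eta\alpha_t+hf(\alpha_t),\qquad f(\alpha)=\big(\delta A+H(\alpha)/N(\alpha)\big)^{-1}y.$$

The map $f$ is homogeneous of degree zero. Since $y^\top\alpha_t>0$, the iterates are nonzero and depend continuously on $\Lambda$. Rotating the iterates by a power of $R$ only replaces $A$ by one of its three conjugates. The statements below hold for each of them.

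Restart the clock at a point $\alpha_0=L\beta_0$ with $L\ge1$. Define $\beta_t=\eta^{-t}\alpha_t/L$ and $\sigma_t=(\eta^{-t}-1)/L$. Then

$$\beta_{t+1}=\beta_t+\tau_tf(\beta_t),\qquad\tau_t=\sigma_{t+1}-\sigma_t=\frac h\eta\Big(\sigma_t+\frac1L\Big),\qquad\alpha_t=\frac{\beta_t}{\sigma_t+1/L}.\tag{5}$$

Write $\beta_t=e_0+w_t+u_td_0$ with $w_t\perp d_0$, and set $\varepsilon=h^{3/5}$.

**Proposition 3.** *There is a constant $C_1\ge1$ with the following property. For each small $\rho>0$, there are $\Theta_0\in[1/C_1,C_1]$, $c_1>0$ and a closed ball $U$ centered at $e_0$ such that the claims below hold for all small $h$, uniformly over $0<\delta\le h$, $L\ge1$ and $\|\beta_0-b\|\le\varepsilon$. Let $T$ be the first $t\ge1$ with $\beta_{t-1}\in U$ and $u_t\ge0$.*

*(i) $T$ is finite, $\beta_{T-1}$ is interior to $U$, and $\beta_0,\dots,\beta_{T-1}$ are within $o(1)$ of $\Gamma$ as $h\to0$.*

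*(ii) At $t=T$, we have $\|w_t\|\le C_1\varepsilon$ and $|\sigma_t-\Theta_0|\le C_1\varepsilon$.*

*(iii) If $u_T=0$, the bounds in (ii) also hold at $t=T+1$, and $u_{T+1}\ge c_1h/(\delta+\varepsilon^2)$.*

The proof is in Appendix B.

### 5.3 Infinitely many passages

The length of the jump at the end of a passage is very sensitive to $\Lambda$. We use this to select all the jumps, one after another, by nested intervals.

**Theorem 3.** *There is a data set with $m=6$, $p=36$ rank-one kernels, $\lambda=1$ and $\mu_0=\mathbf 1$, and there are constants $c,C,h_0>0$, such that the following holds. For every $h\le h_0$ and every $\bar\Lambda\ge C/h$, some $\Lambda\in[\bar\Lambda,2\bar\Lambda]$ gives $\|\nabla F(\alpha_t)\|\ge c$ for all $t\ge0$.*

*Proof.* By Lemma 1, it suffices to treat the data set of Section 5.1. Let $C_2=C_1^2+3$. We choose $\rho$ small in terms of $C_1$, then $C$ large, and then $h_0$ small.

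Call a closed interval $J\subset[\bar\Lambda,2\bar\Lambda]$ *good at time $t$* if there are an integer $j$, a number $\bar L\ge1/(2C_1\rho)$ and a continuous function $L$ on $J$ such that

$$L(J)=[\bar L(1-C_2\varepsilon),\ \bar L(1+C_2\varepsilon)],\qquad\|R^{-j}\alpha_t/L-b\|\le\varepsilon\ \text{ on }J.$$

The interval $\frac32\bar\Lambda\,[1-C_2\varepsilon,1+C_2\varepsilon]$ is good at time zero, with $L=\Lambda/\kappa$. We show that every good interval contains one that is good at a later time. Rotate so that $j=0$, restart the clock, and apply Proposition 3 at each $\Lambda\in J$.

*The passage time varies.* We have $\eta^{-T}=1+L\sigma_T$ and $|\sigma_T/\Theta_0-1|\le C_1^2\varepsilon$. At a point $\Lambda_-$ where $L$ is smallest, $L\sigma_T\le\bar L\Theta_0$. At a point $\Lambda_+$ where it is largest, $L\sigma_T\ge\bar L\Theta_0(1+2\varepsilon)$. For small $\rho$ we have $\bar L\Theta_0\ge1$, so the two values of $\eta^{-T}$ have ratio at least $1+\varepsilon$. Since $\varepsilon/h\to\infty$, it follows that $T(\Lambda_+)\ge T(\Lambda_-)+2$.

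*Jumps of every length up to a large constant occur.* Each set $\{\Lambda\in J:T\le t\}$ is closed, by the definition of $T$. Together with (i), this shows that $T$ is locally constant wherever $u_T>0$.

Move from $\Lambda_-$ to $\Lambda_+$. Let $\Lambda_1$ be the last point with $T\le T(\Lambda_-)$, and put $n=T(\Lambda_1)$. Beyond $\Lambda_1$ we have $T>n$, so $u_n(\Lambda_1)=0$. By (ii), (iii) and continuity, $T=n+1$ just beyond $\Lambda_1$.

Let $\Lambda_2$ be the far end of the maximal interval adjacent to $\Lambda_1$ on which $T=n+1$. By closedness, $T(\Lambda_2)=n+1$, so $\Lambda_2\ne\Lambda_+$. As $T$ is not locally constant at $\Lambda_2$, we have $u_{n+1}(\Lambda_2)=0$.

On the closed interval between $\Lambda_1$ and $\Lambda_2$, the bounds in (ii) therefore hold at time $n+1$. The continuous function $L'=d_0^\top\alpha_{n+1}$ vanishes at $\Lambda_2$. Since $\sigma_{n+1}+1/L\le3C_1$, (5) and (iii) give

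$$L'(\Lambda_1)\ge\frac{c_1}{3C_1(1/C+h^{1/5})}\ge\frac{2C_1}\rho$$

for large $C$ and small $h$.

*The right jump restores the initial position.* Let $s=1/(\Theta_0+1/\bar L)\in[1/(2C_1),C_1]$ and $\bar L'=s/\rho$. By the intermediate value theorem, there is a closed interval $J'$ strictly between $\Lambda_1$ and $\Lambda_2$ with

$$L'(J')=[\bar L'(1-C_2\varepsilon),\ \bar L'(1+C_2\varepsilon)].$$

On $J'$ we have $|\sigma_{n+1}+1/L-1/s|\le(C_1+C_2)\varepsilon$. By (5) and (ii),

$$\alpha_{n+1}=L'd_0+s(e_0+w'),\qquad\|w'\|\le C_3\varepsilon,$$

where $C_3$ depends only on $C_1$. Since $Rb=d_0+\rho e_0$,

$$\|\alpha_{n+1}/L'-Rb\|=\rho\,\big\|(\bar L'/L')(e_0+w')-e_0\big\|\le2\rho(C_2+C_3)\varepsilon\le\varepsilon$$

for small $\rho$. Thus $J'$ is good, $n+1$ steps later.

*The gradient stays large.* Choose $\Lambda$ in the intersection of the resulting nested intervals. For this $\Lambda$, every iterate occurs at a time $t<T$ of some passage. The gradient at the original, unscaled iterate is $\delta A\alpha_t+g(\alpha_t)/N(\alpha_t)-y$. Apply $\pi$, and use $\pi y=0$, (i) and Proposition 2(d). The result has norm

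$$\frac{\|G/N(\beta_t)+o(1)\|}{\sigma_t+1/L}\ \ge\ \frac{\|G\|}{6C_1\max_\Gamma N}.\qquad\square$$

**Corollary 1.** *There is an absolute constant $C'$ such that, for all $\eta\in[0,1)$,*

$$\frac{1+\eta}{3(1-\eta)}\le\Lambda^*(\eta)\le\frac{C'}{1-\eta}.$$

*Let $\Lambda\ge2C'$ and $\epsilon\le1/2$. Among the values of $\eta$ that give convergence on all instances of radius $\Lambda$, the best worst-case number of iterations needed to reduce $F-F(\alpha^*)$ to $\epsilon$ times its initial value is $\Theta(\Lambda\log(1/\epsilon))$.*

*Proof.* The lower bound on $\Lambda^*$ is Theorem 1. Theorem 3 gives the upper bound for $\eta\ge1-h_0$. By Theorem 2, $\Lambda^*$ is locally bounded, hence bounded on $[0,1-h_0]$.

Theorem 1 with $h=1/(1+3\Lambda)$ contracts the gap by $1-h$ per step, which gives the upper bound on the number of iterations. Conversely, by Lemma 1, convergence on all instances requires $h\le C'/\Lambda\le1/2$. For $m=p=K_1=y=1$, the matrix $M$ is constant along the run and the gap is multiplied by exactly $\eta^2$ per step. This gives the lower bound. □

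## 6 Conclusion

The interpolated iteration converges on all instances when $(1-\eta)\Lambda$ is below an absolute constant, and fails on some instance when it is above another. The fast convergence seen with $\eta=1/2$ agrees with a local rate that does not depend on $\Lambda$, but it cannot be extended to a global guarantee.

Our results concern a fixed $\eta$ and do not limit methods that adapt the step to the objective. We have not optimized the constants. Failure occurs on open sets in Theorem 2, but we have not shown that it does so at the critical scale of Theorem 3. That question remains open, as does the value of $\Lambda^*(1/2)$.

## A Proof of Proposition 1

For $\eta=0$, take $\Psi(\xi)=3/(1+\xi^2)$ on $\mathbb R$. The points $(3\pm\sqrt5)/2$ form a cycle with multiplier $4/9$.

Now fix $\eta\in(0,1)$. All asymptotic notation in this section is for $n\to\infty$. Put $\gamma=n^{-3}$, $\delta=\eta^n$ and $q=\lceil\sqrt n\rceil$.

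**The map.** Let $\xi=(x,u)$, with coordinates $x_j$ for $j\in\mathbb Z_n$ and $u_k$ for $k=(j,i)\in\mathbb Z_n\times\{1,2\}$. For parameters $\theta_i\in I_i=[\eta^i-\eta h/3,\ \eta^i+\eta h/3]$, define the kernels by their quadratic forms:

$$v_k=u_k^2+\gamma s_k(x)^2,\qquad s_k(x)=a_k^\top x=x_j-\theta_ix_{j+1}.$$

Note that $|\theta_i|\le1$, and that $\theta_1$ and $\theta_1-\theta_2$ are bounded away from zero. With $B=\gamma I\oplus\delta I$ and $r=(\gamma\mathbf 1,(n\delta/h)\mathbf 1)$, the map (4) reads

$$x'=\eta x+hf,\qquad f=\Big(I+\sum_kv_ka_ka_k^\top\Big)^{-1}\mathbf 1,\qquad u_k'=\eta u_k+\frac{n\delta}{\delta+v_k}.\tag{6}$$

The vector $f$ minimizes $\|f-\mathbf 1\|^2+\sum_kv_ks_k(f)^2$. Comparison with the zero vector gives

$$\|f-\mathbf 1\|^2+\sum_kv_ks_k(f)^2\le n.\tag{7}$$

**A periodic orbit of a modified system.** Say that kernel $(j,i)$ *fires* at the times $t\equiv2j+i\pmod{2n}$. In the last equation of (6) only, replace $v_k$ by $\min(v_k,\delta)$ when $k$ fires, and by $\max(v_k,\eta^{6q})$ at other times. By (7), the modified steps preserve the compact convex set

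$$\mathcal C=\{(x,u):\|x-\mathbf 1\|\le\sqrt n,\ \ 0\le u_k\le n/h\}.$$

Define a continuous self-map of $\mathcal C\times I_1\times I_2$ as follows. Run two modified steps from time zero and shift the sites back by one. Replace each $\theta_i$ by the projection onto $I_i$ of $\theta_i+s_{(0,i)}(x(i))$.

By Brouwer's theorem, this map has a fixed point. The corresponding orbit advances one site every two steps. In particular, it has period $2n$ and $x_{j+1}(t)=x_j(t-2)$.

Let $\ell_k(t)\in\{0,\dots,2n-1\}$ be congruent to $t-2j-i-1$ modulo $2n$. We call it the *age* of $k$. Firing occurs at age $2n-1$. The term added to $\eta u_k$ lies in $[n/2,n]$ at a firing, and in $[0,n\eta^{n-6q}]$ otherwise. By periodicity,

$$\tfrac n2\,\eta^{\ell_k}\le u_k\le2n\,\eta^{\ell_k}+\eta^{n-o(n)}.\tag{8}$$

**The modifications are inactive.** The four kernels involving $x_0$ fire at times $-1,0,1,2$. For $2q\le t\le2n-1$ their ages are at least $2q-3$. By (8) and $|s_k(x)|=O(\sqrt n)$, they then have $v_k=O(n^{-2})$. Row zero of the linear system for $f$, together with (7), gives

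$$|f_0(t)-1|\le4\max_k\sqrt{nv_k}=o(1),$$

where the maximum is over these four kernels. Hence $x_0(t)=1+o(1)$ for $3q\le t\le2n$.

At $t=0$ and $t=1$, the kernels $(-2,1)$, $(-2,2)$ and $(-1,1)$ have age at most 3, so their weights are $\Omega(n^2)$. By (7), the three numbers

$$f_{-2}-\theta_1f_{-1},\qquad f_{-2}-\theta_2f_{-1},\qquad f_{-1}-\theta_1f_0$$

are $o(1)$. Thus $f_0=o(1)$ at both times, and $x_0(i)=\eta^i+o(1)$ for $i=1,2$.

Since $s_{(0,i)}(x(t))=x_0(t)-\theta_ix_0(t-2)$, we get $\theta_i+s_{(0,i)}(x(i))=\eta^i+o(1)$. This is interior to $I_i$, so the fixed point satisfies

$$s_{(0,i)}(x(i))=0,\qquad\theta_i=\eta^i+o(1).$$

At a firing we therefore have $v_k=u_k^2\le\eta^{2n-o(n)}<\delta$.

Consider the other times $i+1\le t\le2n+i-1$ for $k=(0,i)$.

- If $t\le3q+2$, then (8) gives $v_k\ge\eta^{6q}$.
- If $3q+2\le t\le2n$, then $s_k=1-\eta^i+o(1)$.
- If $t=2n+1$ and $i=2$, then $s_k=\eta-\eta^2+o(1)$.

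In the last two cases $v_k=\Omega(n^{-3})$, which exceeds $\eta^{6q}$. By the shift symmetry, the same bounds hold for every kernel. The orbit is thus a nonconstant periodic orbit of (6) itself.

**The orbit attracts.** Give a tangent vector $(\dot x,\dot u)$ at time $t$ the norm

$$\max\Big\{\|\dot x\|,\ \ n^4\max_k\eta^{-\ell_k(t)/4}|\dot u_k|\Big\},$$

and suppose this norm is one. Then $\dot v_k=2u_k\dot u_k+2\gamma s_k(x)s_k(\dot x)=O(n^{-5/2})$. Differentiating the linear system for $f$ gives

$$\|\dot f\|\le\sum_k|\dot v_k|\,\|a_k\|\,|s_k(f)|=O(1/n).$$

Hence $\|\dot x'\|\le\eta+o(1)$. Also, $\dot u_k'=\eta\dot u_k-n\delta\,\dot v_k/(\delta+v_k)^2$.

If $k$ does not fire, its age increases by one and $v_k\ge\eta^{6q}$. The weighted size of $\dot u'_k$ is then at most

$$\eta^{3/4}+n^5\eta^{-n/2}\eta^{n-12q}=\eta^{3/4}+o(1).$$

If $k$ fires, then $\dot v_k=2u_k\dot u_k$, and (8) gives

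$$|\dot u_k'|\le(1+2nu_k/\delta)|\dot u_k|\le\eta^{-o(n)}\eta^{(2n-1)/4}.$$

The new age is zero, so the weighted size is $o(1)$.

For large $n$, every step is therefore a strict contraction in these norms. The norms are periodic, so $D\Psi^{2n}$ has spectral radius less than one on the orbit. □

## B Proof of Proposition 3

We write $X\asymp Y$ when $X/Y$ lies between two positive constants.

**Estimates uniform in $\rho$.** The constants in this step do not depend on small $\rho$, because the $a_k$ are continuous at $\rho=0$. Let $\beta=e_0+w+ud_0$ with $w\perp d_0$, and let $\phi(\beta)=-d_0^\top g(\beta)$. Every $a_k$ is orthogonal to $e_0$ or to $d_0$. Near $e_0$ this gives

$$\phi(\beta)=-N(d_0)^2u^3+O(u^2\|w\|+\|w\|^3),\tag{9}$$

$$g(\beta)-g(e_0)=3H(e_0)w+O(\|w\|^2+|u|^3).$$

By (9) and Young's inequality, $|u|^3=O(|\phi|+\|w\|^3)$. Also $|\phi|\le\|g(\beta)-g(e_0)\|$, and $H(e_0)$ is positive definite on $d_0^\perp$ by Proposition 2(b). Hence, near $e_0$,

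$$\|w\|=O(\|g(\beta)-g(e_0)\|).\tag{10}$$

Let $\|\cdot\|_*$ be the norm dual to $N^{1/2}$. Since $g$ is the gradient of $N^2/4$, we have $N(\beta)=\|g(\beta)\|_*^{2/3}$. For $\beta$ near $b$, define

$$\chi(\beta)=\frac{\phi(\beta)}{d_0^\top y},\qquad P(\beta)=g(\beta)+\chi(\beta)y,\qquad\Theta(\beta)=\int_0^{\chi(\beta)}\frac{dx}{3\|g(\beta)+xy\|_*^{2/3}}.$$

Then $\chi(b)=1$ and $P(b)=g(e_0)$. Put $\Theta_0=\Theta(b)$. By Proposition 2(d), the segment $[g(b),g(e_0)]$ avoids the origin, including at $\rho=0$. Thus $\Theta_0\asymp1$, and $P$ and $\Theta$ are Lipschitz near $b$, uniformly in $\rho$.

From now on $\rho>0$ is fixed, and implicit constants may depend on it.

**The map $f$ near $e_0$.** Let $Q=\delta A+H(\beta)/N(\beta)$ and $S=d_0^\top Qd_0>0$. Near $e_0$,

$$\Omega(\delta+u^2)-O(\|w\|^2)\le S\le O(\delta+u^2+\|w\|^2).\tag{11}$$

We have $Qd_0=\delta Ad_0+N^{-1}\sum_k(a_k^\top\beta)^2(a_k^\top d_0)a_k$. Comparing this with $S$ term by term gives $\|Qd_0\|=O(S)$. The compression of $Q$ to $d_0^\perp$ has a bounded inverse. Eliminating that block in $Qf=y$ gives $d_0^\top f=(d_0^\top y+O(S))/(S-O(S^2))$. Thus, on a small ball $U$ and for small $\delta$,

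$$d_0^\top f\asymp1/S,\qquad f-(d_0^\top f)d_0=O(1).\tag{12}$$

**Following the curve.** Write $\phi_t=\phi(\beta_t)$ and

$$g(\beta_t)=g(\beta_0)+\chi_ty+E_t,\qquad\chi_t=3\sum_{s<t}\tau_sN(\beta_s).$$

Expanding the cubic $g$, and using $Hf=N(y-\delta Af)$ with $f=f(\beta_s)$, gives

$$E_{s+1}-E_s=-3\tau_s\delta N(\beta_s)Af+\sum_k\Big[3\tau_s^2(a_k^\top\beta_s)(a_k^\top f)^2+\tau_s^3(a_k^\top f)^3\Big]a_k.\tag{13}$$

Suppose that $\|E_s\|\le\varepsilon$ and $\phi_s\ge h^{2/3}$ for all $s\le t$. This holds for $t=0$. Since $\phi_s=\phi_0-\chi_sd_0^\top y-d_0^\top E_s$, we have $0\le\chi_s\le1+O(\varepsilon)$. Hence $g(\beta_s)$ is within $O(\varepsilon)$ of the segment, and $\|g(\beta_s)-g(e_0)\|=O(\phi_s+\varepsilon)$. It follows that $\beta_s$ is within $o(1)$ of $\Gamma$, that $N(\beta_s)\asymp1$, and that $\sigma_s=O(1)$. By (5), $\tau_s=O(h)$.

If $\beta_s\in U$, then (10) gives $\|w_s\|=O(\phi_s+\varepsilon)$. This is an arbitrarily small multiple of $\phi_s^{1/3}$ once $U$ and then $h$ are small. By (9), (11) and (12),

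$$-u_s\asymp\phi_s^{1/3},\qquad S\asymp\phi_s^{2/3},\qquad\|f\|=O(\phi_s^{-2/3}).\tag{14}$$

In this case $a_k^\top\beta_s=O(\phi_s^{1/3})$ when $a_k^\top d_0\ne0$, and $a_k^\top f=O(1)$ otherwise. Moreover, $u$ changes by $O(h\phi_s^{-2/3})=o(|u_s|)$, so $u_{s+1}<0$. If instead $\beta_s\notin U$, then $f=O(1)$ by Proposition 2(d) and compactness.

In both cases (13) is $O(\tau_sh/\phi_s)=o(\tau_s)$. Therefore $\phi_s-\phi_{s+1}\asymp\tau_s$ and $\phi_{t+1}\ge h^{2/3}/2$. Summing,

$$\|E_{t+1}\|\le O(h)\sum_{s\le t}\frac{\phi_s-\phi_{s+1}}{\phi_s}\le O(h)\log\frac{\phi_0}{\phi_{t+1}}=O(h\log(1/h))\le\varepsilon.$$

The induction continues until the first time $t_1$ with $\phi_{t_1}<h^{2/3}$. This time is finite because $\tau_s\ge h/L$, and the argument above shows that $T>t_1$.

At $t_1$ we have $\chi_{t_1}=\chi(\beta_0)+O(h^{2/3})$. Also, $\sigma_{t_1}=\sum_{s<t_1}(\chi_{s+1}-\chi_s)/(3N(\beta_s))$. Up to the errors $E_s$, this is a Riemann sum of mesh $O(h)$ for the Lipschitz integrand of $\Theta(\beta_0)$. Thus

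$$g(\beta_{t_1})=P(\beta_0)+O(h^{2/3}),\qquad\sigma_{t_1}=\Theta(\beta_0)+O(h^{2/3}).$$

Since $h^{2/3}=o(\varepsilon)$, the first step of the proof gives a constant $C_1$, independent of $\rho$, with $\Theta_0\in[1/C_1,C_1]$ and

$$\|w_{t_1}\|\le C_1\varepsilon/2,\qquad|\sigma_{t_1}-\Theta_0|\le C_1\varepsilon/2\tag{15}$$

for small $h$. By (9), $-u_{t_1}\asymp h^{2/9}$.

**The last steps.** Consider the times $t_1\le t\le t_1+h^{-2/5}$, for as long as $u_t\le0$. By induction using (5) and (12), we have $\tau_t\asymp h$, both $w_t$ and $\sigma_t$ change by $O(h)$ per step, and $u_t$ increases. Hence $\|w_t\|=O(\varepsilon)$ and $|u_t|=O(h^{2/9})$, so $\beta_t=e_0+o(1)$.

By (11), $S=O(h^{4/9})$, so each step increases $u_t$ by $\Omega(h^{5/9})$. Thus $u_t$ becomes non-negative within $O(h^{-1/3})$ steps, inside the range of times considered. This proves (i).

The total change of $w$ and $\sigma$ after $t_1$ is $O(h^{2/3})=o(\varepsilon)$, so (15) gives (ii).

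If $u_T=0$, the same estimates apply to one more step. For that step (11) gives $S=O(\delta+\varepsilon^2)$, and (12) gives $u_{T+1}=\Omega(h/(\delta+\varepsilon^2))$. This proves (iii). □

## References

Adil, D., Peng, R., & Sachdeva, S. (2019). Fast, provably convergent IRLS algorithm for $p$-norm linear regression. *NeurIPS*.

Aravkin, A. Y., Burke, J. V., & He, D. (2019). IRLS for sparse recovery revisited: Examples of failure and a remedy. arXiv:1910.07095.

Cortes, C., Mohri, M., & Rostamizadeh, A. (2009). $L_2$ regularization for learning kernels. *UAI*. arXiv:1205.2653.

Cortes, C., Mohri, M., & Rostamizadeh, A. (2010). Generalization bounds for learning kernels. *ICML*.

Heid, P., & Wihler, T. P. (2022). A modified Kačanov iteration scheme with application to quasilinear diffusion models. *ESAIM: M2AN*, *56*. arXiv:2101.10137.

Kahng, S. W. (1972). Best $L_p$ approximation. *Mathematics of Computation*, *26*.

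Karlovitz, L. A. (1970). Construction of nearest points in the $L^p$, $p$ even, and $L^\infty$ norms. I. *Journal of Approximation Theory*, *3*.

Kloft, M., & Blanchard, G. (2011). The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790.

Kloft, M., Brefeld, U., Sonnenburg, S., & Zien, A. (2011). $\ell_p$-norm multiple kernel learning. *JMLR*, *12*.

Lanckriet, G., Cristianini, N., Bartlett, P., El Ghaoui, L., & Jordan, M. (2004). Learning the kernel matrix with semidefinite programming. *JMLR*, *5*.

Osborne, M. R. (1985). *Finite algorithms in optimization and data analysis*. John Wiley & Sons.

Smale, S. (1976). A convergent process of price adjustment and global Newton methods. *Journal of Mathematical Economics*, *3*.

Storn, J. (2026). The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061.

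Straszak, D., & Vishnoi, N. K. (2016). IRLS and slime mold: Equivalence and convergence. arXiv:1601.02712.

Wiener, N., & Rosenblueth, A. (1946). The mathematical formulation of the problem of conduction of impulses in a network of connected excitable elements, specifically in cardiac muscle. *Archivos del Instituto de Cardiología de México*, *16*.
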